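# One Linear Score for All V-Shaped Tasks: Polynomial-Time Ordinal Regression under Uniformly Bounded Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold method for ordinal regression learns a real-valued score and cuts it into $K$ labels. Optimizing the thresholds afterwards is meant to compensate for a misspecified likelihood model and to adapt one score to different tasks. It cannot, however, repair a score that orders the observations wrongly. We give a learning procedure for which this two-step approach provably works.

Suppose that, at every input, the conditional label distribution is within total variation distance $\zeta$ of an unknown likelihood-ratio ordered model indexed by a linear score. Our algorithm finds one linear score in polynomial time. With thresholds fitted on the same sample, its risk is at most the Bayes risk plus $50\zeta+\epsilon$, simultaneously for all V-shaped task losses with values in $[0,1]$. The inputs may follow any distribution on $\mathbb Q^d$, and no margin, norm bound, or continuity of the model is required. A Wasserstein version covers stochastically ordered models and the absolute deviation loss, with the same constant for every $K$. Known statistical query lower bounds indicate that the linear dependence on $\zeta$ is optimal, and that a bound on the average misspecification would not suffice.

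## 1 Introduction

***Ordinal regression (OR)*** is classification into ordered categories such as ratings or age groups. Many OR methods first learn a ***one-dimensional transformation (1DT)*** of the explanatory variables and then assign labels by comparing it with $K-1$ thresholds. Yamasaki (2023) showed that the thresholds used by existing methods, including those implied by a fitted likelihood model, can be sub-optimal. That paper proposed the ***empirical optimal threshold (EOT) labeling***, which refits the thresholds to the task at hand. It left open how the 1DT should be learned once the labeling is optimal.

The appeal of this approach rests on two expectations. One is that a 1DT can remain useful when the likelihood model is only approximately correct. The other is that a single 1DT can serve many tasks. The usual convex losses do not justify these expectations. Even for two classes, an arbitrarily small departure from the logistic model can make the maximum likelihood 1DT almost useless under every threshold (Example 1). Existing efficient algorithms with risk guarantees require an exactly specified model, a Lipschitz link, a label that is correct with probability above one half, or a well-behaved input distribution (Section 5).

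We prove that both expectations can be met for linear 1DTs (Theorem 1). Our assumption is that the conditional label distribution is, at every input, within distance $\zeta$ of some ordered model indexed by a linear 1DT. Neither the model nor $\zeta$ is known. The algorithm runs in polynomial time and returns a single linear 1DT, whose EOT labeling is within $50\zeta+\epsilon$ of the Bayes risk for all the tasks specified in Section 2.2. The constant does not depend on the dimension, the number of classes, the input distribution, or the steepness of the model. No label needs to have conditional probability near one half, so the result also applies to diffuse labels such as ages.

The main idea is to extract reliable examples from noisy ones. We partition the sample into cells on which the label residuals are nearly uncorrelated with every affine function. We show that the centroid of such a cell, paired with the cell's average label, obeys the unknown monotone model up to $O(\zeta)$, however unevenly the points are spread (Lemma 3). Two centroids in the wrong order then give a valid linear constraint on the unknown 1DT. If no such pair exists, the current 1DT is already good for all the tasks.

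Section 2 formulates the problem. Section 3 explains the failure of existing procedures and the limits on efficient ones. Section 4 presents the algorithm, and Section 5 discusses earlier work. The proofs for Section 4 are in the appendices.

## 2 Preliminaries

### 2.1 Formulation of OR Tasks and Threshold Methods

Let $(X,Y)$ take values in $\mathbb Q^d\times[K]$, where $[K]=\{1,\dots,K\}$ and $K\ge2$. We take $X$ rational so that running time can be measured in bit operations. Write $p_x$ for the conditional distribution of $Y$ given $X=x$.

For a ***task loss*** $\ell:[K]^2\to[0,\infty)$, the ***task risk*** of a classifier $f$ is $R_\ell(f)=\mathbb E[\ell(f(X),Y)]$. Its infimum over all classifiers is the ***Bayes risk*** $R_\ell^*$. We call $\ell$

- ***V-shaped*** if, for each $y$, $\ell(k,y)$ is non-increasing in $k\le y$ and non-decreasing in $k\ge y$;
- ***submodular*** if, for each $k<K$, $\ell(k,y)-\ell(k+1,y)$ is non-decreasing in $y$.

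The zero-one loss, the tolerance losses $\mathbb 1(|k-y|>c)$, the absolute deviation loss, and the squared loss are V-shaped. The last two are also submodular.

A linear ***threshold classifier*** has the form
$$f_{w,t}(x)=1+\sum_{k=1}^{K-1}\mathbb 1(w\cdot x\ge t_k).$$
Given an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^n$ and a vector $w$, the EOT labeling chooses
$$t_\ell(w)\in\arg\min_t\ \frac1n\sum_{i=1}^n\ell(f_{w,t}(x_i),y_i).\tag{1}$$
It can be computed by dynamic programming (Lin & Li, 2006; Yamasaki, 2023). Our results hold for every minimizer in (1).

### 2.2 Formulation of Misspecified 1DT Models

A ***1DT model*** consists of a vector $w^*\in\mathbb R^d$ and a family $(G_s)_{s\in\mathbb R}$ of distributions on $[K]$. The family is ***stochastically ordered*** if $G_s(Y>k)$ is non-decreasing in $s$ for every $k$. It is ***likelihood-ratio ordered*** if
$$G_s(y)\,G_{s'}(y')\ge G_s(y')\,G_{s'}(y)\qquad(s<s',\ y<y').\tag{2}$$
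Every cumulative link model (McCullagh, 1980) is stochastically ordered. It satisfies (2) when the link has a log-concave density, as the logistic and probit links do (Karlin, 1968). Deterministic threshold models also satisfy (2). For $K=2$, either condition just says that $G_s(2)$ is non-decreasing.

We assume that, for some 1DT model and a distance $D$,
$$D(p_x,G_{w^*\cdot x})\le\zeta\qquad\text{for almost every }x.\tag{3}$$
Within this bound, the departure from the model may depend on $x$ arbitrarily. We treat two settings.

- **Setting TV.** The family is likelihood-ratio ordered, and $D(p,q)=\frac12\sum_y|p(y)-q(y)|$. The ***admissible tasks*** are all V-shaped losses with values in $[0,1]$.
- **Setting W.** The family is stochastically ordered, and $D(p,q)=\sum_k|p(Y>k)-q(Y>k)|$ is the Wasserstein distance. The admissible tasks are all submodular losses with $\ell(k,k)=0$ and $|\ell(k,y+1)-\ell(k,y)|\le1$. They include the unnormalized loss $|k-y|$.

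### 2.3 Formulation of the Goal

We want one vector $\hat w$, computed without reference to a task, whose EOT labeling has risk close to $R_\ell^*$ for every admissible $\ell$. The learner is told the setting and the target accuracy. It is not told $w^*$, $G$, or $\zeta$.

## 3 Review and Analysis of Existing Learning Procedures

### 3.1 Convex Surrogate Losses with the EOT Labeling

For $K=2$, encode the labels as $\pm1$. The immediate-threshold, all-threshold, and logistic likelihood procedures then minimize $\mathbb E[\varphi(Y(w\cdot X-b))]$ for a function $\varphi$. The following example, in the spirit of Long & Servedio (2010), shows that refitting $b$ does not make them robust.

**Example 1.** Let $\varphi\ge0$ be convex and differentiable at $0$, with $\varphi'(0)<0$. This covers the hinge, logistic, exponential, and squared losses. Fix $\eta\in(0,1/2)$ and a positive integer $q$.

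Let $S$ be a uniform sign. Make the following choices independently given $S$:

- $Y=S$ with probability $1-\eta$, and $Y=-S$ otherwise;
- $X_1=R^2S$ with probability $1/R$, and $X_1=S$ otherwise, where $R$ is a large integer;
- $X_2=S+U$, with $U$ uniform on $\{-q,\dots,q\}$.

The Bayes zero-one risk is $\eta$. Condition (3) holds with $\zeta=0$ for a step link in $X_1$, and with $\zeta=\eta$ for a logistic link in $X_1$.

The surrogate risk is $\mathbb E[\psi(S(w\cdot X-b))]$, where
$$\psi(v)=(1-\eta)\varphi(v)+\eta\varphi(-v)\ge\eta|\varphi'(0)|\,|v|.$$
Its minimum is at most $\psi(0)$. As $R\to\infty$, the points with $|X_1|=1$ therefore keep every minimizer $(w,b)$ bounded, and the other points force $w_1=O(1/R)$.

Since $\psi'(0)<0$ and $\mathbb E[SX_2]=1$, a small positive multiple of $X_2$ achieves risk $\psi(0)-c$, with $c>0$ independent of $R$. If $w_2\to0$ along a subsequence, Jensen's inequality would give risk at least $\psi(0)-o(1)$. Hence $2|w_1|<|w_2|$ for large $R$.

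On $\{|X_1|=1\}$, every threshold labeling of $w\cdot X$ is then a function of $X_2$, except at one value of $X_2$. The laws of $X_2$ given $S=\pm1$ are at total variation distance $O(1/q)$. Thus every threshold has zero-one risk at least $1/2-O(1/q+1/R)$. $\square$

### 3.2 Limits on Efficient Procedures

A ***statistical query (SQ) algorithm*** accesses the distribution through approximate expectations of bounded functions. We call it efficient if it uses $\mathrm{poly}(d)$ queries of tolerance $1/\mathrm{poly}(d)$.

Nasser & Tiegel (2022) proved the following for every fixed $\eta\in(0,1/2]$. Suppose that the label of a halfspace in $\mathbb R^d$ is flipped at each point with an unknown probability at most $\eta$. Then no efficient SQ algorithm guarantees error below $\eta-o(1)$, even if the halfspace itself has error $o(1)$ as $d\to\infty$. This has two immediate consequences.

**Proposition 1.** *Let $K=2$, allow real-valued $X$, and consider efficient SQ algorithms that may output any classifier.*

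*(i) For fixed $\zeta\in(0,1/4]$ and $c<2\zeta$, none guarantees excess zero-one risk at most $c$ under (3).*

*(ii) For fixed $\zeta>0$ and $c<1/2$, none guarantees excess zero-one risk at most $c$ if (3) is weakened to $\mathbb E[D(p_X,G_{w^*\cdot X})]\le\zeta$.*

*Proof.* For (i), take $\eta=2\zeta$ and let $G_s(2)$ equal $\zeta$ for $s<0$ and $1-\zeta$ for $s\ge0$. For (ii), take $\eta=1/2$ and let $G$ be the noise-free model. $\square$

This is evidence, within the SQ model, that an excess risk of order $\zeta$ under a uniform bound is the right target.

## 4 Proposal of a Learning Procedure Based on Calibrated Centroids

**Theorem 1.** *In each of Settings TV and W there is a deterministic algorithm with the following property. For $\epsilon,\delta\in(0,1)$, it uses $n=\mathrm{poly}(d,K,1/\epsilon,\log(1/\delta))$ examples, runs in time polynomial in the bit length of the sample, and returns $\hat w\in\mathbb Q^d$. If (3) holds, then with probability at least $1-\delta$,*
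$$R_\ell\big(f_{\hat w,\,t_\ell(\hat w)}\big)\le R_\ell^*+50\zeta+\epsilon\qquad\text{simultaneously for all admissible }\ell.$$
*The thresholds $t_\ell(\hat w)$ are fitted on the sample used to learn $\hat w$. The sample size does not depend on the bit length of the inputs.*

For $\zeta=0$, this gives Bayes optimality up to $\epsilon$ with an unknown and possibly discontinuous model. As another instance, suppose that some threshold classifier $f^*$ satisfies $\mathbb E[|Y-f^*(X)|\mid X]\le\zeta$. Setting W applies with point masses $G_s$, and we obtain mean absolute error at most $51\zeta+\epsilon$. When $\zeta\ge1$, this allows every observed label to be wrong.

We now describe the algorithm. Its parameters are
$$\gamma=\frac1{\lceil500K/\epsilon\rceil},\qquad N=d+1,\qquad\rho=\frac{\gamma^2}{16N^3},\qquad M=\frac2\rho+1,\qquad J=\frac K{\gamma^2}.$$
We take $n$ to be a multiple of $J$ with $n/J\ge8N^2M/\gamma^2$. The labels enter through a set $\Phi$ of ***test functions***. In Setting TV these are $\mathbb 1(y>k)$ for $k\in[K-1]$. In Setting W the only test function is $y/K$.

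### 4.1 Calibrated Cells

A ***cell*** is a set $C\subseteq[n]$ of sample indices. We first weight its points so that no affine function is dominated by a few of them.

**Lemma 1.** *Let $|C|\ge8N^2/\gamma$ and $m_C=\lfloor\gamma|C|/(4N^2)\rfloor$. From $(x_i)_{i\in C}$ alone, one can compute in polynomial time rational weights $\omega_i\in[0,1]$, at most $\gamma|C|$ of which differ from $1$, with the following property. Every $v$ in the space*
$$L_C=\{(\omega_i\,a(x_i))_{i\in C}: a\text{ affine}\}$$
*satisfies $\|v\|_\infty\le\|v\|_2/\sqrt{m_C}$ and $\|v\|_2\le\|v\|_1/\sqrt{m_C}$.*

Write $\mathbb E_C$ for the average over $C$ with weights proportional to $\omega_i$. The ***centroid*** of $C$ is $\bar x_C=\mathbb E_C[x]$.

Fix $\phi\in\Phi$, put $z_i=\phi(y_i)$, and let $\bar z_C$ be the unweighted mean of $z_i$ on $C$. We call $C$ ***calibrated*** if
$$\Big|\sum_{i\in C}(z_i-\bar z_C)v_i\Big|\le\gamma\|v\|_1\qquad\text{for all }v\in L_C.\tag{4}$$

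To find such cells, compute an orthogonal basis of $L_C$ by Gram–Schmidt. The ***candidates*** of $C$ are the nonempty sets $\{i:e_i>\tau\}$ and $\{i:e_i<-\tau\}$, where $e$ is a basis vector and $\tau\ge0$. There are at most $Nn$ of them, and they do not depend on the labels. A candidate $A$ is ***useful*** if
$$\Big|\sum_{i\in A}(z_i-\bar z_C)\Big|\ge\rho|C|.$$

The ***refinement*** of a set $B$ of $n/J$ indices is the following procedure. Cover $[0,1]$ by $M$ disjoint intervals of length $\rho/2$, and call a cell ***large*** if it has at least $\gamma|B|/M$ elements. Start from the partition $\{B\}$. While some large cell $C$ has a useful candidate $A$, remove $C$ and insert the pieces $A$ and $C\setminus A$ one after the other. A piece is merged with the existing cell whose mean lies in the same interval, if there is one. Otherwise it becomes a new cell.

**Lemma 2.** *The refinement always has at most $M$ cells and stops after at most $T=2M/(\gamma\rho^2)$ steps. Its final large cells are calibrated and contain all but at most $\gamma|B|$ indices of $B$.*

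### 4.2 Centroids as Reliable Examples

The next lemma is the main step. We apply it within a cell, with $s=w^*\cdot x$, with $\mu$ the true conditional mean of $z$, and with $g(s)$ its mean under the model.

**Lemma 3.** *Let $(s,\mu)$ be a finitely supported random pair with means $(\bar s,\bar\mu)$. Let $g:\mathbb R\to\mathbb R$ be non-decreasing. Suppose that*
$$|\mu-g(s)|\le\zeta\quad\text{surely},\qquad\operatorname{Cov}(\mu,s)\le2\gamma\,\mathbb E|s-\bar s|.$$
*Then, with $\xi_0=\zeta+4\gamma$,*

*(i) $|g(\bar s)-\bar\mu|\le3\zeta+4\gamma$;*

*(ii) $\mathbb E(g(s)-\bar\mu+\xi_0)_+\le2\xi_0$ and $\mathbb E(\bar\mu+\xi_0-g(s))_+\le2\xi_0$.*

Part (i) says that the centroid carries nearly the right label. Without the covariance condition this is false, since one distant point can move the centroid anywhere. Part (ii) says that the model is nearly constant on the cell in an average sense. Neither bound involves the scale of $s$ or the slope of $g$.

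### 4.3 The Algorithm

We use the central-cut ellipsoid method in the following standard form (Grötschel et al., 1988, Theorem 3.2.1). Given $d$ and an integer $\Lambda$, it makes at most $I=\mathrm{poly}(d,\Lambda)$ rational queries $w$ of polynomial bit length. An answer to $w$ is a nonzero rational vector $v$ with $w\cdot v\le0$, and the running time is polynomial in $d$, $\Lambda$, and the length of the answers. Suppose that a fixed ball of radius $2^{-\Lambda}$, lying within distance $2^\Lambda$ of the origin, is contained in $\{w':w'\cdot v>0\}$ for every answer $v$. Then some query must go unanswered. Appendix D specifies a polynomial $\Lambda$.

---

**Algorithm 1:** Learning a 1DT from calibrated centroids

For $\xi=\gamma,2\gamma,3\gamma,\dots$, run the ellipsoid method for at most $I$ queries. Handle each query $w$ as follows.

1. Sort the sample by $w\cdot x_i$, breaking ties by index. Cut it into $J$ consecutive ***bins*** $B_1,\dots,B_J$ of equal size.
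2. For each $\phi\in\Phi$, refine every bin. Let $\mathcal P_\phi$ be the set of final large cells from all bins.
3. Search each $\mathcal P_\phi$ for an ***inversion***, meaning two cells $A,A'$ with
$$w\cdot\bar x_A\le w\cdot\bar x_{A'}\qquad\text{and}\qquad\bar z_A>\bar z_{A'}+6\xi.$$
4. If there is no inversion, **return** $\hat w=w$. Otherwise answer with $v=\bar x_A-\bar x_{A'}$, or move to the next $\xi$ if $v=0$.

---

No inversion exists once $\xi\ge1/6$, so the algorithm returns on every input.

## 5 Relationship to Other Previous Studies

**Threshold methods.** Pedregosa et al. (2017) studied the Fisher consistency of OR surrogates. Yamasaki & Tanaka (2024) examined how the surrogate and the data distribution affect the approximation error under optimal thresholds. Garg & Manwani (2019) treated class-conditional label noise in OR. Li & Duan (1989) showed that convex estimators recover the direction of $w^*$ under a wrong link when $X$ satisfies a linearity condition, such as elliptical symmetry. Theorem 1 places no such condition on $X$.

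**Single-index models.** For two classes, our model is a misspecified monotone single-index model. Kalai (2004), Kalai & Sastry (2009), and Kakade et al. (2011) learn exactly specified models, with complexity polynomial in a Lipschitz constant and a norm bound. Gollakota et al. (2023) allow arbitrary labels for Lipschitz links under a moment bound. Their error scales with the norm of $w^*$ times the square root of the optimal error. Wang et al. (2025) obtain constant-factor agnostic guarantees for Gaussian inputs, and Diakonikolas, Kane & Ma (2026) treat multi-index models with log-concave inputs. These agnostic results allow more general label corruption than (3), but they restrict the distribution of $X$.

**Distribution-free learning with label noise.** The closest work is Chen et al. (2020), which builds on Diakonikolas et al. (2019). For binary halfspaces with flip probabilities at most $\eta$, it properly attains error $\eta+\epsilon$. Our constant does not improve on that special case. Chen et al. also treat misspecified binary models with an odd Lipschitz link. Their adversary may additionally reduce the noise without limit, their benchmark is the error under the nominal model, and their output for $\zeta>0$ is not a linear classifier. Theorem 1 compares with the Bayes risk, allows arbitrary monotone links and $K$ classes, and returns one linear 1DT for all admissible tasks. We know of no earlier result that gives the guarantee of Theorem 1, even for $K=2$.

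**Borrowed techniques.** Splitting and merging cells comes from Mansour & McAllester (2002) and Kalai (2004), and is related to multicalibration (Hébert-Johnson et al., 2018). Cutting planes built from averages of noisy examples appear in Cohen (1997) and Chen et al. (2020). The latter also use an auxiliary predictor to guide a linear one. Lemma 1 is a variant of the leverage reweighting of Cohen et al. (2015), and plays the role that the Forster transform has in Diakonikolas et al. (2021). The monotonicity of Bayes decisions under (2) goes back to Karlin & Rubin (1956), and our proof of it follows Quah & Strulovici (2009). The new steps are Lemma 3, the resulting centroid cuts, and the passage from the absence of inversions to a risk bound whose constant is independent of $K$.

## 6 Conclusion and Future Prospect

When the data are uniformly close to an ordered linear 1DT model, one efficiently learned 1DT with the EOT labeling is nearly Bayes optimal for all admissible tasks. The excess risk is linear in the misspecification, which is the order required by Proposition 1.

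The result is theoretical. The polynomial has high degree, we report no experiments, and a gap remains between the constants $2$ and $50$. The squared loss is covered only after division by its range or its Lipschitz constant. A bound for its root mean squared error with a constant independent of $K$ remains open, as does a practical version of the algorithm.

## A Proof of the Construction of Calibrated Cells

*Proof of Lemma 1.* Put $u_i=(x_i,1)\in\mathbb Q^N$ and $m=m_C$. The procedure runs in phases. A phase starts with weight $1$ on every surviving index and weight $0$ on every deleted index. Let $r$ be the dimension of the span of the surviving $u_i$.

For the current weights, let $h_i$ be the $i$th diagonal entry of the orthogonal projection onto $L_C$. Then $\sum_ih_i=r$, and $h_i$ is the maximum of $v_i^2/\|v\|_2^2$ over nonzero $v\in L_C$. While some $h_i$ exceeds $1/m$, halve $\omega_i$. As soon as the vectors that still have weight $1$ span fewer than $r$ dimensions, delete all halved indices and start a new phase.

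By the maximum formula, halving $\omega_i$ divides $h_i$ by at most $4$ and does not decrease any other $h_j$. Every index halved in a phase therefore keeps $h_i>1/(4m)$ throughout that phase. So at most $4rm$ indices are halved in it. The rank drops between phases, and hence at most $4N^2m\le\gamma|C|$ weights differ from $1$ in the end.

Whenever $\omega_i$ is about to be halved, we can write $u_i=\sum_j\alpha_ju_j$ over a basis of vectors with weight $1$. By Cramer's rule, $\|\alpha\|_2$ is at most exponential in a polynomial of the input length. Since $v_i=\omega_i\sum_j\alpha_jv_j$ on $L_C$, we have $1/m<h_i\le\omega_i^2\|\alpha\|_2^2$. Each weight is thus halved only polynomially many times.

At termination all $h_i\le1/m$, which is the first inequality. The second follows from $\|v\|_2^2\le\|v\|_\infty\|v\|_1$. $\square$

*Proof of Lemma 2.* Merging two sets whose means lie in one interval keeps the mean in that interval. There is therefore at most one cell per interval, and at most $M$ cells in total. The cells that are not large contain at most $\gamma|B|$ indices.

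Consider the potential $\sum_C|C|\bar z_C^2\in[0,|B|]$. Splitting $C$ along a useful candidate $A$ increases it by at least
$$|A|(\bar z_A-\bar z_C)^2\ge\rho^2|C|.$$
Merging a piece $P$ into a cell $C'$ decreases it by
$$\frac{|P||C'|}{|P|+|C'|}(\bar z_P-\bar z_{C'})^2\le\frac{|P|\rho^2}4.$$
Each step thus gains at least $\frac34\rho^2|C|\ge\frac34\rho^2\gamma|B|/M$, so there are at most $T$ steps.

Now let $C$ be a final large cell, and put $m=m_C\ge\gamma|C|/(8N^2)$. Let $e$ be one of its basis vectors, scaled to unit length. Lemma 1 gives $\|e\|_\infty\le m^{-1/2}$, so
$$e_i=\int_0^{m^{-1/2}}\{\mathbb 1(e_i>\tau)-\mathbb 1(e_i<-\tau)\}\,d\tau.$$
No candidate is useful, and hence $|\sum_i(z_i-\bar z_C)e_i|\le2\rho|C|/\sqrt m$. Expanding $v\in L_C$ in this basis, which has at most $N$ elements, gives
$$\Big|\sum_i(z_i-\bar z_C)v_i\Big|\le\frac{2\rho|C|\sqrt N}{\sqrt m}\|v\|_2\le\frac{2\rho|C|\sqrt N}{m}\|v\|_1\le\gamma\|v\|_1.\qquad\square$$

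## B Proof of the Centroid Lemma

*Proof of Lemma 3.* If $s$ is constant, then $|g(s)-\bar\mu|\le\zeta$ and both claims follow. Otherwise put
$$L=\mathbb E(s-\bar s)_+=\mathbb E(\bar s-s)_+>0,\qquad\pi(u)=\Pr(s>u),$$
$$H(u)=\mathbb E[(\mu-\bar\mu)\mathbb 1(s>u)]=\mathbb E[(\bar\mu-\mu)\mathbb 1(s\le u)].$$
Then
$$\int_{\mathbb R}H(u)\,du=\operatorname{Cov}(\mu,s)\le4\gamma L.\tag{5}$$
Since $g$ is non-decreasing, the two expressions for $H$ give
$$H(u)\ge(g(u)-\zeta-\bar\mu)\,\pi(u),\qquad H(u)\ge(\bar\mu-g(u)-\zeta)(1-\pi(u)).\tag{6}$$
The hypotheses are unchanged when $(s,\mu,g(\cdot))$ is replaced by $(-s,-\mu,-g(-\,\cdot))$. It therefore suffices to prove one side of each claim.

**Proof of (i).** For every $u$ we have $H(u)\ge-2\zeta\pi(u)$. This follows from the second inequality in (6) if $g(u)\le\bar\mu-\zeta$, and from the first otherwise. For $u<\bar s$, the second inequality also gives
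$$H(u)\ge(\bar\mu-g(\bar s)-\zeta)(1-\pi(u)).$$
Both $\int_{-\infty}^{\bar s}(1-\pi)$ and $\int_{\bar s}^\infty\pi$ equal $L$. Hence (5) yields
$$4\gamma L\ge(\bar\mu-g(\bar s)-\zeta)L-2\zeta L,$$
that is, $\bar\mu-g(\bar s)\le3\zeta+4\gamma$.

**Proof of (ii).** If $\sigma$ is a median of $s$, then
$$\int_{\mathbb R}\min(\pi,1-\pi)\,du=\mathbb E|s-\sigma|\ge\tfrac12\mathbb E|s-\bar s|=L.$$
Moreover, $H=0$ wherever $\pi\in\{0,1\}$. By (5), some $u$ therefore satisfies
$$0<\pi(u)<1,\qquad H(u)\le4\gamma\min(\pi(u),1-\pi(u)).$$
For this $u$, (6) gives $|g(u)-\bar\mu|\le\xi_0$.

On $\{s\le u\}$, we have $(g(s)-\bar\mu+\xi_0)_+\le2\xi_0$. On $\{s>u\}$, we have
$$0\le g(s)-\bar\mu+\xi_0\le\mu-\bar\mu+\zeta+\xi_0.$$
The latter event contributes at most $H(u)+(\zeta+\xi_0)\pi(u)\le2\xi_0\pi(u)$ to the expectation. Adding the two contributions proves the claim. $\square$

## C Properties of Ordered Families

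From now on, in Setting W we divide $D$, $\zeta$, and the task losses by $K$. In both settings we then have $D\le1$, all test functions and admissible losses take values in $[0,1]$, and
$$|\mathbb E_p\psi-\mathbb E_q\psi|\le D(p,q)\qquad\text{for }\psi\in\Phi\text{ and for }\psi=\ell(k,\cdot).\tag{7}$$
Write $g_\phi(s)=\mathbb E_{G_s}\phi$.

**Lemma 4.** *The following hold in both settings.*

*(i) Each $g_\phi$ is non-decreasing, and $D(G_s,G_{s'})=\max_{\phi\in\Phi}\{g_\phi(s')-g_\phi(s)\}$ for $s\le s'$.*

*(ii) For every $\sigma\in\mathbb R$ and every finitely supported random variable $s$,*
$$\mathbb E\,D(G_s,G_\sigma)\le2\max_{\phi\in\Phi}\mathbb E|g_\phi(s)-g_\phi(\sigma)|.$$

*(iii) For every admissible $\ell$ and finite $S\subset\mathbb R$, there is a non-decreasing $\beta:S\to[K]$ such that $\beta(s)$ minimizes $\mathbb E_{G_s}\ell(k,Y)$ over $k$.*

*Proof.* **Proof of (i) and (ii).** In Setting W, the differences $G_{s'}(Y>k)-G_s(Y>k)$ have a common sign and sum to the difference of the means. Both claims follow.

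In Setting TV, (2) implies that $G_{s'}(y)-G_s(y)$ cannot be positive at one label and negative at a larger one. Its upper tail sums are therefore non-negative, and the largest of them is the total variation distance. This proves (i).

For (ii), choose $k\in[K]$ and $\lambda\in[0,1]$ so that
$$\phi_0(y)=\lambda\mathbb 1(y\ge k)+(1-\lambda)\mathbb 1(y>k)$$
has mean $1/2$ under $G_\sigma$. Consider the polygonal path through the points $(G_\sigma(Y>l),G_s(Y>l))$ for $l=K,\dots,0$. It runs from $(0,0)$ to $(1,1)$ and passes through $(1/2,\mathbb E_{G_s}\phi_0)$.

If $s\ge\sigma$, its nonzero edges have non-increasing slopes by (2). Its height above the diagonal is then a non-negative concave function on $[0,1]$, where at $0$ we take the top of any vertical edge. By (i), the maximum height is $D(G_s,G_\sigma)$. The height at $1/2$ is therefore at least half of this. If $s\le\sigma$, the path is convex, and the same argument applies to its depth below the diagonal. In both cases,
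$$D(G_s,G_\sigma)\le2\,|\mathbb E_{G_s}\phi_0-\mathbb E_{G_\sigma}\phi_0|.$$
The function $\phi_0$ does not depend on $s$, and it is a convex combination of test functions and constants. Taking expectations proves (ii).

**Proof of (iii).** Put $\Delta_j(y)=\ell(j,y)-\ell(j+1,y)$, and fix $s<s'$. In Setting TV, assume first that all probabilities are positive. Then $r(y)=G_{s'}(y)/G_s(y)$ is non-decreasing. Since $\Delta_j(y)\le0$ for $y\le j$ and $\Delta_j(y)\ge0$ for $y>j$,
$$\mathbb E_{G_{s'}}\Delta_j\ge r(j)\,\mathbb E_{G_s}\Delta_j.\tag{8}$$
In Setting W, (8) holds with $r\equiv1$, because $\Delta_j$ is non-decreasing.

Let $l$ be the largest minimizer at $s$. Then $\sum_{j=i}^{l-1}\mathbb E_{G_s}\Delta_j\ge0$ for all $i<l$. As $r$ is non-negative and non-decreasing, summation by parts and (8) give $\sum_{j=k}^{l-1}\mathbb E_{G_{s'}}\Delta_j\ge0$ for every $k<l$. Thus no $k<l$ is better than $l$ at $s'$, and the largest minimizer is non-decreasing.

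If some probabilities vanish in Setting TV, replace $G_s(y)$ by the normalization of $\sum_{y'}G_s(y')\theta^{(y-y')^2}$, where $0<\theta<1$. This family is positive. It satisfies (2) by the Cauchy–Binet formula, and it converges to $G_s$ as $\theta\to0$. Since $S$ is finite, one non-decreasing map $\beta$ is optimal along a sequence $\theta\to0$. By continuity, it is optimal in the limit. $\square$

## D Optimality Guarantee of the Algorithm

*Proof of Theorem 1.* With the normalization of Appendix C, it suffices to bound the excess risk by $50\zeta+500\gamma$. We may assume that $\zeta\le1/50$. Let $\xi$ denote the smallest multiple of $\gamma$ that is at least $\zeta+6\gamma$, so that $\xi\le\zeta+7\gamma\le1$. Put $s_i=w^*\cdot x_i$.

**Step 1: A concentration event for all cells.** Condition on $x_1,\dots,x_n$. As $w$ ranges over $\mathbb R^d$, the signs of the linear forms $w\cdot(x_i-x_j)$ produce $n^{O(d)}$ orderings. So there are at most $Jn^{O(d)}$ possible bins.

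A refinement step is specified by a cell, one of its candidates, and the destinations of the two pieces. This gives at most $MNn(M+1)^2$ choices. Let $\mathcal C$ consist of all large cells reachable from any bin by at most $T$ such choices, keeping at most $M$ cells. This family does not depend on the labels, and it contains every large cell that the algorithm can encounter. Moreover,
$$\log|\mathcal C|=O\big((d+T)\log(nMNJ)\big).$$

Fix $C\in\mathcal C$ and $\phi\in\Phi$, and put $\mu_i=\mathbb E[z_i\mid x_i]$. Consider the two vectors
$$v=(\omega_i)_{i\in C}\qquad\text{and}\qquad v=\big(\omega_i(s_i-\mathbb E_Cs)\big)_{i\in C}.$$
They lie in $L_C$ and do not depend on the labels. By Hoeffding's inequality and Lemma 1, each satisfies
$$\Big|\sum_{i\in C}(z_i-\mu_i)v_i\Big|\le\gamma\|v\|_1\tag{9}$$
except with probability $2e^{-2\gamma^2m_C}$. Since $m_C\ge\gamma^2n/(8N^2MJ)$, a sample size polynomial in $d$, $K$, $1/\epsilon$, and $\log(1/\delta)$ makes all these inequalities hold with probability at least $1-\delta/2$. Assume that they do.

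**Step 2: Properties of the final cells.** Let $C\in\mathcal P_\phi$ at any query, and write $g=g_\phi$. Combining (4) and (9) gives
$$|\mathbb E_C\mu-\bar z_C|\le2\gamma,\qquad|\operatorname{Cov}_C(\mu,s)|\le2\gamma\,\mathbb E_C|s-\mathbb E_Cs|.$$
By (3) and (7), we also have $|\mu_i-g(s_i)|\le\zeta$. Lemma 3 therefore applies. Since $\xi\ge\xi_0+2\gamma$, it yields
$$|g(w^*\cdot\bar x_C)-\bar z_C|\le3\xi,\tag{10}$$
$$\mathbb E_C(g(s)-\bar z_C+\xi)_+\le2\xi,\qquad\mathbb E_C(\bar z_C+\xi-g(s))_+\le2\xi.\tag{11}$$

**Step 3: The algorithm returns at a parameter no larger than $\xi$.** Suppose that it reaches the value $\xi$. For any inversion $A,A'$, (10) gives $g(w^*\cdot\bar x_A)>g(w^*\cdot\bar x_{A'})$. The answer $v=\bar x_A-\bar x_{A'}$ then satisfies $w^*\cdot v>0$, and in particular it is nonzero.

Let $V$ be the finite set of all differences $v$ of two centroids with $w^*\cdot v>0$. By Lemma 1, the bit lengths of its members are bounded by a fixed polynomial in the input length. A multiple of $w^*$ solves the system $w\cdot v\ge1$, $v\in V$. Applying Cramer's rule to a minimal face of this polyhedron gives a solution of norm at most $2^{\mathrm{poly}}$, whatever the number of inequalities. A ball of radius $2^{-\mathrm{poly}}$ around that solution satisfies $w\cdot v>0$ for all $v\in V$.

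Choose the polynomial $\Lambda$ to dominate these exponents. Then some query of the ellipsoid method goes unanswered, which means that the algorithm returns. If it returned at a smaller parameter, it passed a stricter test. In either case, $\hat w$ has no inversion at parameter $\xi$.

There are at most $1/\gamma$ parameter values and $I$ queries for each. By Lemmas 1 and 2, the running time is polynomial.

**Step 4: The vector $\hat w$ nearly determines the conditional distributions.** Let $u_j^-$ and $u_j^+$ be the smallest and largest values of $\hat w\cdot x_i$ in $B_j$. Write $\operatorname{Avg}_j$ for the unweighted average over $B_j$. Let $\sigma_j\in\{s_i:i\in B_j\}$ be a median of these scores.

For $\phi\in\Phi$, define the non-decreasing function
$$a_\phi(u)=\max\big(\{0\}\cup\{\bar z_C:C\in\mathcal P_\phi,\ \hat w\cdot\bar x_C\le u\}\big)\in[0,1].$$
Call $B_j$ ***regular*** if $a_\phi(u_j^+)-a_\phi(u_j^-)\le\gamma$ for every $\phi$. For each $\phi$, these increments sum to at most $1$ over $j$. So at most $K/\gamma=\gamma J$ bins are irregular.

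Fix $\phi$, and abbreviate $g=g_\phi$ and $a_j^\pm=a_\phi(u_j^\pm)$. A cell $C\in\mathcal P_\phi$ inside $B_j$ has $u_j^-\le\hat w\cdot\bar x_C\le u_j^+$. Since there is no inversion,
$$a_j^--6\xi\le\bar z_C\le a_j^+.$$
Insert these bounds into (11) and sum over the large cells of $B_j$. Their weights are at most $1$ and total at least $(1-2\gamma)|B_j|$, and both integrands below lie in $[0,2]$. We obtain
$$\operatorname{Avg}_j(g(s)-a_j^++\xi)_+\le2\xi+4\gamma,\qquad\operatorname{Avg}_j(a_j^--5\xi-g(s))_+\le2\xi+4\gamma.\tag{12}$$

At least half of the bin has $g(s)\ge g(\sigma_j)$, and at least half has $g(s)\le g(\sigma_j)$. Hence (12) implies
$$a_j^--9\xi-8\gamma\le g(\sigma_j)\le a_j^++3\xi+8\gamma.\tag{13}$$

If $B_j$ is regular, then $|g(s)-(a_j^--3\xi)|$ is at most $2\xi+\gamma$ plus the two integrands in (12). Its average is thus at most $6\xi+9\gamma$. A median minimizes the mean absolute deviation, so
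$$\operatorname{Avg}_j|g(s)-g(\sigma_j)|\le6\xi+9\gamma.$$
This holds for every $\phi$, and Lemma 4(ii) gives
$$\operatorname{Avg}_jD(G_s,G_{\sigma_j})\le12\xi+18\gamma.\tag{14}$$

It remains to make the medians monotone. Define
$$\kappa(u)=\max\{\sigma_j:B_j\text{ is regular and }u_j^-\le u\},$$
with $\kappa(u)=\min_is_i$ if this set is empty. The function $\kappa$ is non-decreasing and takes values in $\{s_1,\dots,s_n\}$.

Let $i$ belong to a regular bin $B_j$. Then $\kappa(\hat w\cdot x_i)=\sigma_l\ge\sigma_j$ for some regular $B_l$ with $u_l^-\le u_j^+$. For every $\phi$,
$$a_l^+\le a_l^-+\gamma\le a_j^++\gamma\le a_j^-+2\gamma.$$
By (13) and Lemma 4(i),
$$D(G_{\sigma_j},G_{\kappa(\hat w\cdot x_i)})\le12\xi+18\gamma.\tag{15}$$
Combine (3), (14), and (15) on the regular bins, and use $D\le1$ on the others. This gives
$$\frac1n\sum_{i=1}^nD(p_{x_i},G_{\kappa(\hat w\cdot x_i)})\le\zeta+24\xi+37\gamma\le25\zeta+205\gamma.\tag{16}$$
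No task has been used so far.

**Step 5: The EOT labeling.** Write $r_\ell(k,x)=\mathbb E_{p_x}\ell(k,Y)$, and let $\hat R_\ell$ be the empirical task risk. For polynomial $n$, with probability at least $1-\delta/2$, every threshold classifier $f$ and every $\ell\in[0,1]^{K\times K}$ satisfy
$$|\hat R_\ell(f)-R_\ell(f)|\le\gamma,\qquad\Big|\frac1n\sum_ir_\ell(f(x_i),x_i)-R_\ell(f)\Big|\le\gamma,\tag{17}$$
$$\frac1n\sum_i\min_kr_\ell(k,x_i)\le R_\ell^*+\gamma.\tag{18}$$
For (17), each set $\{f=k\}$ is an intersection of at most two halfspaces. The standard VC bound therefore controls the empirical means of $\mathbb 1(f(x)=k)\mathbb 1(y=l)$ and of $\mathbb 1(f(x)=k)p_x(l)$ to accuracy $\gamma/K^2$, uniformly in $f$, $k$, and $l$. For (18), apply Hoeffding's inequality with accuracy $\gamma/2$ on a $(\gamma/4)$-net of $[0,1]^{K\times K}$ in the maximum norm.

Now fix any admissible $\ell$, and take $\beta$ from Lemma 4(iii) with $S=\{s_1,\dots,s_n\}$. The map $\beta\circ\kappa$ is non-decreasing. So some threshold classifier $f=f_{\hat w,t}$ satisfies $f(x_i)=\beta(\kappa(\hat w\cdot x_i))$ for all $i$. By the optimality of $\beta$ and two applications of (7),
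$$r_\ell(f(x_i),x_i)\le\min_kr_\ell(k,x_i)+2D(p_{x_i},G_{\kappa(\hat w\cdot x_i)}).$$
The EOT labeling has empirical risk at most that of $f$. Using (16), (17), and (18), we conclude that
$$R_\ell(f_{\hat w,t_\ell(\hat w)})\le\hat R_\ell(f)+\gamma\le\frac1n\sum_ir_\ell(f(x_i),x_i)+3\gamma\le R_\ell^*+50\zeta+414\gamma.$$
The events of Steps 1 and 5 do not depend on $\ell$, and together they have probability at least $1-\delta$. $\square$
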